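\documentclass[11pt]{article}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{geometry}
\usepackage{cite}

\newtheorem{theorem}{Theorem}

\begin{document}
\title{An elementary solution of the queue with bounded batch renewal
input and negative arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} This paper considers the $GI^X/M/1$ queue
with batches of maximum size $b$, Poisson negative customers and
Poisson disasters. For a positive disaster rate, Gupta, Kumar and
Barbhuiya showed that the characteristic equation has exactly $b$
roots inside the unit circle, and expressed the steady-state
distributions at pre-arrival and arbitrary epochs through these roots.
We derive the root count, the existence of the steady state and both
distributions from one factorization with nonnegative coefficients.
The factorization is proved in full by a short induction, adapted from
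a known Wiener--Hopf iteration. Rouch\'e's theorem, supplementary
variables and the fluctuation theory of random walks are not needed.
The original formulae require distinct roots, as an example shows;
ours reduce to them in that case and also cover repeated roots. The
same proof applies without disasters when customers arrive at a rate
below the sum of the service and negative customer rates.\\
\textbf{Keywords:} Batch arrival, Characteristic equation, Disasters,
Factorization, Negative customers, Renewal process

\section{Introduction}\label{sec1}
Negative arrivals, which remove customers from a queue, go back to
Gelenbe \cite{gelenbe}. A negative customer removes one ordinary
(positive) customer, and a disaster removes all of them. Harrison and
Pitel \cite{harrison} studied the $M/M/1$ queue with negative
customers, Jain and Sigman \cite{jain} the $M/G/1$ queue with
disasters, and Yang and Chae \cite{yang} the $GI/M/1$ queue with
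negative arrivals. Gupta, Kumar and Barbhuiya \cite{gkb} extended the
last model to batches of maximum size $b$. Their main result has two
parts. When disasters occur, the characteristic equation (c.e.) has
exactly $b$ roots inside the unit circle \cite[Theorem 1]{gkb}, and
the steady-state probabilities are explicit combinations of powers of
these roots \cite[(18)--(20)]{gkb}.

The proof in \cite{gkb} takes Laplace transforms of
difference-differential equations in a supplementary variable, and
substitutes a shift operator for the transform variable. It then
solves a homogeneous difference equation of infinite order and a
non-homogeneous one, and fits the constants to the boundary equations.
The roots are counted separately by Rouch\'e's theorem. Other routes
are known for related models. Without disasters, the embedded Markov
chain has been solved by the roots method (Bri\`ere and Chaudhry
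\cite{briere}, Chaudhry and Kim \cite{kim}) and as a Riemann boundary
value problem (Dukhovny \cite{dukhovny}). With disasters, its
stationary law can be identified with that of the maximum of a killed
random walk (Boxma et al.\ \cite[Proposition 2]{boxma}), to which one
can apply ladder heights, the duality lemma and the Wiener--Hopf
factorization (Feller \cite[Chapter XII]{feller}). Cohen and Down
\cite{cohen} showed in another model that Rouch\'e's theorem can be
avoided once unique solvability is known, and Gail et al.\ \cite{gail}
studied such roots through the shift operator on a space of bounded
solutions.

The present proof rests on one step. The c.e.\ has the form
$z^b=K(z)$, and we write
\[
z^b-K(z)=\bigl(z^b-H(z)\bigr)\bigl(1-W(z)\bigr),
\quad\text{that is,}\quad H+z^bW=K+HW,
\]
with $H$ a polynomial of degree less than $b$. The second form has no
minus sign, so it can be solved by monotone iteration. When disasters
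occur, the first factor has all its $b$ zeros inside the unit circle
and the second has none there, which is the root count. The normalized
reciprocal of the first factor generates a probability distribution,
and comparing coefficients in the factorization shows that this
distribution is stationary at pre-arrival epochs. One balance equation
then gives the distribution at arbitrary epochs.

The root count alone also has a short proof by Rouch\'e's theorem, but
that proof rests on the argument principle and leaves the
distributions to be found. Here a single induction serves both parts.
It also yields the existence of the steady state and the geometric
form of the solution, which are not proved in detail in \cite{gkb},
and it leaves no linear system to solve. Besides the fundamental
theorem of algebra, we use only the general facts on Markov chains,
regeneration and Poisson processes stated in Section \ref{sec2}.

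We claim no novelty for the factorization, which is that of Wiener and
Hopf. The monotone iteration and its bound are a discrete form of the
method of nonlinear factorization equations of Engibaryan and
Arabadzhyan \cite{arab,engi}. Grassmann and Jain \cite{grassmann} used
iterations of this kind to compute waiting times in the arithmetic
$GI/G/1$ queue. The balance argument is the usual conservation of
rates. Our contribution is to obtain the whole result of \cite{gkb},
root count included, from these elementary steps.

Section \ref{sec2} fixes the model and Section \ref{sec3} derives the
distributions. Section \ref{sec4} treats the special cases, including
the queue without disasters. Section \ref{sec5} gives an example with
a repeated root, and Section \ref{sec6} concludes. The factorization
and the root count are proved in the Appendix.

\section{Model description}\label{sec2}
Batches of positive customers reach a single server with unlimited
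waiting room at the epochs of a renewal process. The inter-arrival
time $T$ has a density, a finite mean $1/\lambda$ and the transform
$A^*(s)=Ee^{-sT}$. The batch sizes are independent copies of $X$,
where $P(X=i)=g_i$ for $1\le i\le b$, $\sum_{i=1}^bg_i=1$ and $g_b>0$.
We put $G(z)=\sum_{i=1}^bg_iz^i$ and $\overline g=EX$. Service times
are exponential with rate $\mu>0$. Negative customers, each of which
removes the customer in service, form a Poisson process of rate
$\eta\ge0$. Disasters, each of which empties the system, form a
Poisson process of rate $\delta\ge0$. Neither affects an empty system,
and all these ingredients are independent.

A service completion and a negative customer have the same effect on
the number $N(t)$ of positive customers present. We therefore merge
them into one Poisson process of \emph{removals}, with rate
$\nu=\mu+\eta$, whose events are ignored while the system is empty. We
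write $p_n^-$ for the limiting probability that a batch finds $n$
customers, with $p_n^-=0$ for $n<0$, and
$p_n=\lim_{t\to\infty}P(N(t)=n)$. The existence of these limits is
part of what we prove.

We use three textbook facts (see Asmussen
\cite[Chapters I and VI]{asmussen} and Br\'emaud
\cite[Chapter II]{bremaud}).
\begin{description}
\item[(F1)] An irreducible aperiodic Markov chain with a stationary
distribution $(\pi_n)$ is positive recurrent and converges to
$(\pi_n)$ from every initial state. The mean number of visits to $n$
in a cycle from $0$ to $0$ is $\pi_n/\pi_0$.
\item[(F2)] If an integer-valued, right-continuous regenerative
process has a non-lattice cycle length $C$ with $EC<\infty$, then the
probability of state $n$ converges to the mean time spent in $n$
during a cycle, divided by $EC$.
\item[(F3)] If a Poisson process of rate $\alpha$ has increments
independent of the past, then the mean number of its events in a
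predictable random set of times is $\alpha$ times the mean length of
that set.
\end{description}
The density of $T$ is needed only for (F2). For any other positive $T$
with finite mean, such as a deterministic one, the results hold with
$p_n$ read as the long-run fraction of time in state $n$.

\section{The steady-state analysis}\label{sec3}
Let $S$ be the number of removal events in the inter-arrival period
that follows a batch of size $X$. If this batch finds $i$ customers,
the next one finds $0$ when the period contains a disaster, and
$\max\{i+X-S,0\}$ otherwise. The numbers found by successive batches
thus form a Markov chain with transition probabilities
\begin{equation}\label{trans}
P_{in}=k_{i+b-n}\quad(i\ge0,\ n\ge1),\qquad
k_m=P(\text{no disaster},\ b-X+S=m).
\end{equation}
We have $k_m=0$ for $m<0$, and $k_m>0$ for $m\ge0$ (take $X=b$ and
$S=m$). Hence $P_{i,i+1}=k_{b-1}>0$ and $P_{i0}\ge k_{i+b}>0$, so the
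chain is irreducible and aperiodic. We call the system \emph{stable}
if the chain is positive recurrent. Conditioning on $T$ gives
\begin{equation}\label{K}
K(z):=\sum_{m=0}^\infty k_mz^m
=A^*\bigl(\delta+\nu(1-z)\bigr)\sum_{i=1}^bg_iz^{b-i},\qquad |z|\le1,
\end{equation}
so that $K(z)-z^b=0$ is the c.e.\ of \cite{gkb}. Since $k_0>0$, its
roots are nonzero.

Suppose that $\delta>0$. In the Appendix (Theorem \ref{thm2}) we
construct a polynomial $H$ of degree less than $b$ and a power series
$W$, both with nonnegative coefficients and with $H(1),W(1)<1$, such
that
\begin{equation}\label{fact}
z^b-K(z)=Q(z)\bigl(1-W(z)\bigr),\qquad Q(z):=z^b-H(z),\qquad |z|\le1.
\end{equation}
As shown there, it follows that the c.e.\ has exactly $b$ roots
$r_1,\dots,r_b$ in $|z|<1$, counted with multiplicity, and that
$Q(z)=\prod_{j=1}^b(z-r_j)$.

\subsection{Steady-state system-content distributions}\label{sec31}
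\begin{theorem}\label{thm1}
Let $\delta>0$. The system is stable, and the limits $(p_n^-)$ and
$(p_n)$ exist and are probability distributions that do not depend on
the initial state. They are given by
\begin{align}
&\sum_{n=0}^\infty p_n^-x^n=\prod_{j=1}^b\frac{1-r_j}{1-r_jx},
\qquad |x|\le1,\label{prod}\\
&p_n=\frac{\lambda}{\nu+\delta}\sum_{m=0}^\infty
\Bigl(\frac{\nu}{\nu+\delta}\Bigr)^m
\Bigl(\sum_{i=1}^bg_ip_{n+m-i}^--p_{n+m}^-\Bigr),\qquad n\ge1,
\label{arb}
\end{align}
and $p_0=1-\sum_{n\ge1}p_n$. If the roots are distinct, then with
$c_j=\lambda Q(1)r_j^{b-1}/Q'(r_j)$,
\begin{align}
p_n^-&=\frac1\lambda\sum_{j=1}^bc_jr_j^n,\qquad n\ge1-b,\label{f1}\\
p_n&=\sum_{j=1}^bc_j\,\frac{G(r_j^{-1})-1}{\delta+\nu(1-r_j)}\,r_j^n,
\qquad n\ge1,\label{f2}\\
p_0&=1-\sum_{j=1}^b\frac{c_jr_j}{1-r_j}\,
\frac{G(r_j^{-1})-1}{\delta+\nu(1-r_j)}.\label{f3}
\end{align}
\end{theorem}

\begin{proof}
\emph{Pre-arrival epochs.} Define $\pi_0,\pi_1,\dots$ by
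\begin{equation}\label{pi}
\sum_{n=0}^\infty\pi_nz^{-n}
=\bigl(1-H(1)\bigr)\sum_{l=0}^\infty\bigl(z^{-b}H(z)\bigr)^l
=\frac{Q(1)z^b}{Q(z)},\qquad |z|\ge1.
\end{equation}
The $\pi_n$ are nonnegative and sum to $1$. By \eqref{fact}, on
$|z|=1$ we have
\[
\bigl(1-z^{-b}K(z)\bigr)\sum_{i=0}^\infty\pi_iz^{-i}
=Q(1)\bigl(1-W(z)\bigr),
\]
all series being absolutely convergent. The right side has no negative
powers of $z$. Comparing coefficients of $z^{-n}$ therefore gives
$\pi_n=\sum_i\pi_ik_{i+b-n}=(\pi P)_n$ for $n\ge1$. Since $\pi$ and
$\pi P$ both have total mass $1$, they also agree at $n=0$. By (F1)
the system is stable and $p_n^-=\pi_n$, and \eqref{pi} is \eqref{prod}
with $x=1/z$.

\emph{Arbitrary epochs.} The process $N(t)$ regenerates whenever a
batch finds the system empty. By (F1) a cycle contains on average
$1/p_0^-$ batches, so its length satisfies $EC=1/(\lambda p_0^-)$ by
Wald's identity. Also $C$ has a density, because each partial sum of
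inter-arrival times has one. By (F2) the limits $p_n$ exist and sum to
$1$. During a cycle, each state $n\ge1$ is left as often as it is
entered. We take means, using (F1) for the batches and (F3) for the
removals and disasters, and divide by $EC$. This gives
\begin{equation}\label{bal}
(\nu+\delta)p_n+\lambda p_n^-
=\nu p_{n+1}+\lambda\sum_{i=1}^bg_ip_{n-i}^-,\qquad n\ge1.
\end{equation}
Solving for $p_n$ and iterating gives \eqref{arb}, since
$p_{n+m}\to0$ as $m\to\infty$.

\emph{Distinct roots.} By \eqref{pi} and partial fractions,
\[
\sum_{n=0}^\infty p_n^-z^{-n-b}=\frac{Q(1)}{Q(z)}
=\sum_{j=1}^b\frac{Q(1)}{Q'(r_j)}\sum_{m=0}^\infty r_j^mz^{-m-1},
\qquad |z|\ge1.
\]
Taking $m=n+b-1$ gives \eqref{f1} for every $n\ge1-b$. This range
contains all the subscripts in \eqref{arb}, so we may substitute
\eqref{f1} there. Summing the geometric series gives \eqref{f2}, and
then \eqref{f3}.
\end{proof}

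Equations \eqref{f1}--\eqref{f3} are the formulae (18)--(20) of
\cite{gkb}, where the constants are specified by the linear system
\begin{equation}\label{lin}
\sum_{j=1}^bc_jr_j^{n-b}=0\quad(1\le n\le b-1),\qquad
\sum_{j=1}^b\frac{c_j}{1-r_j}=\lambda.
\end{equation}
Our $c_j$ satisfy it, because by \eqref{f1} it says that $p_n^-=0$ for
$1-b\le n\le-1$ and that $\sum_{n\ge0}p_n^-=1$. They are its only
solution, since the first $b-1$ equations have a Vandermonde matrix of
rank $b-1$ and the last one fixes the scale. The expressions in
\cite{gkb} for the mean system content follow from \eqref{f1},
\eqref{f2} and $\sum_nnr^n=r/(1-r)^2$.

\section{Special cases}\label{sec4}
The special cases of \cite{gkb}, with their stability conditions, are
covered as follows.
\begin{description}
\item[Case 1:] Let $\delta=0$ and $\eta\ge0$. This is the $GI^X/M/1$
queue with or without negative customers. We show that stability and
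the presence of exactly $b$ roots in $|z|<1$ are each equivalent to
$\lambda\overline g<\nu$, and that all conclusions of Theorem
\ref{thm1} hold under this condition.

Theorem \ref{thm2} still gives \eqref{fact}, now with
$H(1),W(1)\le1$. Since $H(0)(1-W(0))=k_0>0$, we have $W(0)<1$ and so
\[
|W(z)|\le W(0)+(1-W(0))|z|<1,\qquad |z|<1.
\]
Thus the roots of the c.e.\ in $|z|<1$ are the zeros of $Q$ there, and
$Q(x)$ has the sign of $x^b-K(x)$ for $0<x<1$. Moreover $K$ is the
generating function of $b-X+S$, whose mean is
$K'(1)=b-\overline g+\nu/\lambda$.

If $\lambda\overline g<\nu$, then $K'(1)>b$, so $K(x)<x^b$ for some
$x\in(0,1)$. Hence $H(1)\le x^{-b}H(x)<1$, and all $b$ zeros of $Q$
lie in $|z|<1$ because $|H(z)|\le H(1)|z|^b$ for $|z|\ge1$. The proof
of Theorem \ref{thm1}, which did not use $W(1)<1$, applies unchanged.

If $\lambda\overline g\ge\nu$, Jensen's inequality gives
$K(x)\ge x^{K'(1)}\ge x^b$ on $(0,1)$, so $Q(1)\le0$. As $H(1)\le1$,
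this means $Q(1)=0$, and at most $b-1$ roots lie in $|z|<1$. Suppose
that $N$ had a stationary law for the chain, independently of $(X,S)$,
and let $N+\Delta$ be the next state, where $\Delta=\max\{X-S,-N\}$.
The variable $\min\{N+\Delta,m\}-\min\{N,m\}$ has mean zero and
modulus at most $X+S$. Letting $m\to\infty$ gives $E\Delta=0$. But
$\Delta\ge X-S$, and the inequality is strict with positive
probability because $S$ is unbounded. Hence
$E\Delta>\overline g-\nu/\lambda\ge0$, a contradiction.

\item[Case 2:] Let $\eta=0$ and $\delta>0$. This is the $GI^X/M/1$
queue with disasters only, and Theorem \ref{thm1} applies with
$\nu=\mu$.

\item[Case 3:] Let $b=1$, and suppose that $\delta>0$ or
$\lambda<\nu$. This is the $GI/M/1$ queue with negative arrivals
(compare \cite{yang}). There is one root $r$ in $|z|<1$, and
\[
p_n^-=(1-r)r^n\quad(n\ge0),\qquad
p_n=\frac{\lambda(1-r)^2r^{n-1}}{\delta+\nu(1-r)}\quad(n\ge1).
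\]
\end{description}

\section{Numerical observation}\label{sec5}
Repeated roots do occur. Take Poisson batch arrivals with
$\lambda=55$, $\nu=64$, $\delta=25$, $b=3$ and
$(g_1,g_2,g_3)=(12,37,6)/55$. Then $K(z)=(12z^2+37z+6)/(144-64z)$, and
\eqref{fact} reads
\[
z^3-K(z)=\Bigl(z-\frac34\Bigr)\Bigl(z+\frac14\Bigr)^2
\Bigl(1-\frac1{9-4z}\Bigr).
\]
Expanding \eqref{prod} gives
\[
p_n^-=\frac{25}{1024}\Bigl\{9\Bigl(\frac34\Bigr)^n
+(4n+7)\Bigl(-\frac14\Bigr)^n\Bigr\},\qquad n\ge0,
\]
which is not of the form \eqref{f1} for any constants. Distinctness of
the roots, which is implicit in \cite{gkb}, therefore cannot be
dropped from the last part of Theorem \ref{thm1}. Formulae
\eqref{prod} and \eqref{arb} do not need it.

For $\delta>0$ the distributions can also be computed without the
roots. If $H(z)=\sum_{i=1}^bh_iz^{b-i}$, then \eqref{pi} gives
$p_0^-=1-H(1)$ and $p_n^-=\sum_{i=1}^bh_ip_{n-i}^-$ for $n\ge1$. The
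iteration \eqref{iter} below produces $H$ at a geometric rate. Indeed,
with $\kappa=A^*(\delta)$, the total error in the coefficients,
$e_l=(H-H_l)(1)+(W-W_l)(1)$, satisfies
\[
e_{l+1}=H(1)W(1)-H_l(1)W_l(1)\le\kappa e_l,
\]
and hence $e_l\le2\kappa^{l+1}$.

\section{Concluding remarks}\label{sec6}
For the $GI^X/M/1$ queue with bounded batches, negative customers and
disasters, the root count, the stability of the system and the
pre-arrival distribution all follow from the identity $H+z^bW=K+HW$.
The distribution at arbitrary epochs takes one further balance
equation. The argument recovers the formulae of \cite{gkb} with
explicit constants when the roots are distinct, and gives their
correct replacement otherwise. It also covers the queue without
disasters when $\lambda\overline g<\mu+\eta$.

\section{Appendix}
The following proof uses only that the series $K$ in \eqref{K} has
nonnegative coefficients with sum $\kappa=A^*(\delta)\le1$, and that
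$\kappa<1$ when $\delta>0$.

\begin{theorem}\label{thm2}
For every $\delta\ge0$ there are a polynomial $H$ of degree less than
$b$ and a power series $W$, both with nonnegative coefficients, such
that $H(1),W(1)\le\kappa$ and
\[
z^b-K(z)=\bigl(z^b-H(z)\bigr)\bigl(1-W(z)\bigr),\qquad |z|\le1.
\]
If $\delta>0$, the c.e.\ has exactly $b$ roots in $|z|<1$, counted
with multiplicity, namely the zeros of $z^b-H(z)$.
\end{theorem}

\begin{proof}
Put $H_0=W_0=0$, and define $H_{l+1}$ and $W_{l+1}$ by splitting a
power series at degree $b$:
\begin{equation}\label{iter}
H_{l+1}+z^bW_{l+1}=K+H_lW_l,\qquad \deg H_{l+1}<b.
\end{equation}
By induction, every coefficient of $H_l$ and $W_l$ is nonnegative and
nondecreasing in $l$. If $H_l(1),W_l(1)\le\kappa\le1$, then
\[
H_{l+1}(1)+W_{l+1}(1)=\kappa+H_l(1)W_l(1)
\le\kappa+\min\{H_{l+1}(1),W_{l+1}(1)\},
\]
so $H_{l+1}(1),W_{l+1}(1)\le\kappa$ as well. The coefficients
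therefore increase to those of a polynomial $H$ and a series $W$ with
$H(1),W(1)\le\kappa$. Each coefficient in \eqref{iter} is a finite
sum, so in the limit $H+z^bW=K+HW$. This is the factorization.

If $\delta>0$, then $|W(z)|\le\kappa<1$ for $|z|\le1$, and
$|H(z)|\le\kappa|z|^b<|z|^b$ for $|z|\ge1$. Thus the second factor has
no zero in $|z|\le1$, while the first, a polynomial of degree $b$, has
all its zeros in $|z|<1$.
\end{proof}

\end{document}
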